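# The Shared Randomness Required by Shannon Ordering of Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one discrete memoryless channel (DMC) includes another in Shannon's sense, the worse channel is a mixture of pre- and post-processed versions of the better one, and the index of the mixture must be known at both ends. This paper determines how many values that index must take. For a worse channel with $n\ge2$ inputs and $m$ outputs, the worst case is exactly $n(m-1)$ if $m\ge3$, and $2$ if $m=2$. Block coding need not reduce this cost. An explicit pair of $n\times n$ channels requires $(n(n-1))^N$ values for $N$ uses, for every $N$, and for each other size with $m\ge3$ some pair requires $(n(m-1)-1)^N$. A channel with three outputs can therefore cost arbitrarily many shared bits per use. Doubly stochastic pairs can require $n(n-1)$ values, which disproves a previously stated bound. If an error $\epsilon$ is allowed, then $\lceil m/\epsilon^2\rceil$ values suffice for every $n$, and this order is optimal for small $\epsilon\ge m^{-1/2}$.

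## I. Introduction

Two channels can be compared by asking whether one can imitate the other. Blackwell's ordering [2] allows the imitation to process only the output. Shannon's channel inclusion [1] allows processing at both ends, coordinated by a random variable that the two ends share. Helgert [3] studied inclusion without the shared variable. With an unrestricted shared variable, Raginsky [4] introduced a deficiency for the ordering, and Nasser [5] characterized the ordering by linear payoffs.

It is natural to ask how large the shared variable has to be. Zhang and Tepedelenlioğlu [6, Theorem 5] deduced from Carathéodory's theorem that $n(m-1)+1$ values suffice when the included channel is $n\times m$. They also stated the smaller bound $(n-1)^2+1$ for two $n\times n$ doubly stochastic channels. For $N$ uses, their construction [6, Theorem 1] draws a new copy of the variable for each use. To our knowledge, the optimality of these bounds has not been examined. Counting parameters gives no lower bound, because private randomization is free: for $n\times n$ channels, one stochastic encoder and decoder already have twice as many parameters as the target.

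The closest results concern simulation over a noiseless link, where the rate of shared randomness never has to exceed $\log m$. This holds for approximate simulation [7], [8] and for exact simulation with variable-length messages [9]. In the latter setting, Li and El Gamal [10] gave a one-shot cardinality bound of Carathéodory type, and Yu and Tan [11] reduced the rate to $H(Y|X)$. Exact simulation with fixed-length messages is studied in [12], and simulation over a noisy channel in [13]. Donohue and Wolfe [14] ask the analogous cardinality question for Bell correlations.

In this paper, we show that the general bound of [6] is too large by exactly one when $m\ge3$, and that the doubly stochastic bound is false. Our main result is that, in contrast to the noiseless results above, the one-shot cost can persist in full at every block length. The worst-case rate is then about $\log(nm)$ rather than $\log m$.

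Section II fixes the notation. Section III treats a single channel use, Section IV repeated uses, and Section V approximate inclusion. Section VI concludes, and the proofs are in the appendices.

## II. Notations and Preliminaries

We identify a DMC with its row-stochastic matrix $K$, which has entries $K(i,y)$, rows $K(i,:)$ and columns $K(:,y)$. It is *positive* if all its entries are. We write $[n]=\{1,\dots,n\}$, $J$ for the all-ones matrix, and $E_{ab}$ for the matrix with a single $1$ in position $(a,b)$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, and relative entropy is $D(\cdot\|\cdot)$. Throughout, $n,m\ge2$. For stochastic matrices, linear and affine independence coincide.

**Definition 1.** $K_1$ *includes* $K_2$, written $K_2\subseteq K_1$, if
$$K_2=\sum_{\alpha=1}^{\beta}g_\alpha R_\alpha K_1T_\alpha \tag{1}$$
for a probability vector $\mathbf g$ and stochastic matrices $R_\alpha,T_\alpha$. The least possible $\beta$ is denoted by $\beta(K_1,K_2)$.

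Taking Kronecker powers of (1), as in [1], [6], gives
$$\beta(K_1^{\otimes N},K_2^{\otimes N})\le\beta(K_1,K_2)^N. \tag{2}$$

**Definition 2.** A *code* is a pair $(f,t)$. The encoder $f$ maps inputs of $K_2$ to inputs of $K_1$, and the decoder $t$ maps outputs of $K_1$ to outputs of $K_2$. The *matrix* of the code is
$$K_1[f,t](u,v)=\sum_{y:\,t(y)=v}K_1(f(u),y).$$
A code is *usable* if it has positive weight in some expression of $K_2$ as a convex combination of code matrices. For a real matrix $L$, a code is *$L$-optimal* if it maximizes the payoff $\langle L,K_1[f,t]\rangle$.

If $K_2$ is an average of matrices of $L$-optimal codes, then every usable code is $L$-optimal. We use payoffs in this way to restrict the codes that can occur.

**Definition 3.** The number of vertices of the convex hull of the rows of $K$ is denoted by $r(K)$. A positive DMC $K$ is *generic* if

- the numbers $D(K(i,:)\|K(j,:))$, over ordered pairs $i\ne j$, are distinct, and
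- for each $i\ne j$, the ratios $K(i,y)/K(j,y)$ are distinct for distinct $y$.

Each requirement fails only on the zero set of a nonzero analytic function. Hence almost every DMC of a given size is generic.

## III. Shared Randomness for a Single Channel Use

### A. General DMCs

We first sharpen the upper bound by using Fenchel's refinement of Carathéodory's theorem, as was done for Bell correlations in [14].

**Theorem 1.** If $K_2\subseteq K_1$, $K_2$ has $m$ outputs and $r(K_2)\ge2$, then $\beta(K_1,K_2)\le r(K_2)(m-1)$.

*Proof:* See Appendix A.

If $r(K_2)=1$, one term is clearly enough. The bound of Theorem 1 cannot be improved for any generic target.

**Theorem 2.** For every generic $n\times m$ DMC $K_2$, there is a positive DMC $K_1\supseteq K_2$ with $\beta(K_1,K_2)=r(K_2)(m-1)$.

*Proof:* See Appendix B.

For $m\ge3$, a nonempty open set of targets has $r(K_2)=n$. For $m=2$, the rows are collinear and $r(K_2)\le2$. We obtain the following.

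**Corollary 1.** The maximum of $\beta(K_1,K_2)$ over all pairs $K_2\subseteq K_1$ with $K_2$ of size $n\times m$ is $n(m-1)$ if $m\ge3$, and $2$ if $m=2$.

For fixed alphabets and fixed $\beta$, the pairs satisfying (1) form a compact set. A lower bound on $\beta(K_1,K_2)$ therefore also holds for all sufficiently close pairs that satisfy inclusion.

### B. Doubly Stochastic DMCs

The worst case can occur even when both channels are doubly stochastic and have the same size.

**Theorem 3.** Let $n=2^k-1$ with $k\ge3$. There are positive $n\times n$ doubly stochastic DMCs $K_2\subseteq K_1$ with $\beta(K_1,K_2)=n(n-1)$.

*Proof:* See Appendix C.

For $n=7$ this gives $42$ terms, whereas the second part of [6, Theorem 5] asserts that $37$ suffice. That assertion rests on the claim that permutations suffice for processing between doubly stochastic channels. In our example, no usable encoder is injective.

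The majorization condition of [6, Theorem 3] rests on the same claim and also fails. The $4\times4$ block-diagonal channel with two uniform $2\times2$ blocks carries a noiseless bit. It therefore includes the block-diagonal channel with uniform blocks of sizes $1$ and $3$, although the latter has a larger maximum entry.

## IV. Shared Randomness for Repeated Channel Uses

A block code might use part of the message, or the channel noise, in place of shared randomness. One might therefore expect (2) to be far from tight. The next theorem shows that it can be an equality for every $N$.

**Theorem 4.**

(a) For $n\ge2$, let
$$K_1=\frac{4I+J+E_{12}-E_{11}}{n+4},\qquad K_2=\frac1{n+4}\left(4I+J+\frac{J-nI}{n(n-1)}\right), \tag{3}$$
both of size $n\times n$. Then $K_2\subseteq K_1$, and
$$\beta(K_1^{\otimes N},K_2^{\otimes N})=(n(n-1))^N\quad\text{for all }N\ge1.$$

(b) For $n\ge2$, $m\ge3$ and $n\ne m$, there are positive DMCs $K_2\subseteq K_1$, with $K_2$ of size $n\times m$, such that
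$$\beta(K_1^{\otimes N},K_2^{\otimes N})=(n(m-1)-1)^N\quad\text{for all }N\ge1.$$

In both cases, the entropy of $\mathbf g$ in every representation is at least the logarithm of the stated number.

*Proof:* See Appendix D.

In (3), $K_2$ is an $n$-ary symmetric channel, and $K_1$ is such a channel with one crossover probability doubled. The proof compares two payoffs: the probability of correct decoding, and the probability of exactly one symbol error. Together they force every usable encoder to be an isometry of Hamming space. Such an encoder treats the letters separately.

By submultiplicativity, the *rate* $\lim_N\frac1N\log\beta(K_1^{\otimes N},K_2^{\otimes N})$ exists whenever $K_2\subseteq K_1$. Repeating a row of $K_2$ does not change it. Combining Theorem 4 with (2) and Corollary 1 gives the following.

**Corollary 2.** Over pairs $K_2\subseteq K_1$ with $K_2$ of size $n\times m$, the supremum of the rate is $\log(n(n-1))$ if $n=m$, and $\log2$ if $m=2$. In all other cases it lies between $\log(n(m-1)-1)$ and $\log(n(m-1))$.

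In particular, the rate is not bounded by any function of the output alphabet of the target. For $m=3$ it can be as large as $\log(2n-1)$.

## V. Shared Randomness for Approximate Inclusion

Let $\beta_\epsilon(K_1,K_2)$ be the least $\beta$ for which the right side of (1) can be brought within total variation distance $\epsilon$ of $K_2$ in every row. Sampling terms of (1), as in Newman's argument [16], gives $\beta_\epsilon=O((m+\log n)/\epsilon^2)$. The dependence on $n$ disappears if we sample only the decoders and then choose new encoders.

**Theorem 5.**

(a) If $K_2\subseteq K_1$ and $K_2$ has $m$ outputs, then $\beta_\epsilon(K_1,K_2)\le\lceil m/\epsilon^2\rceil$.

(b) There are absolute constants $c,\epsilon_0>0$ with the following property. For every even $m$, the noiseless binary channel $I_2$ includes a DMC $K_2$ with $m$ outputs such that
$$\beta_\epsilon(I_2,K_2)\ge c\min\{m^2,\ m/\epsilon^2\}\quad\text{for }0<\epsilon\le\epsilon_0.$$

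*Proof:* See Appendix E.

Applied to $N$ uses, part (a) gives vanishing error at rate $\log m$. The excess over $\log m$ in Corollary 2 is therefore entirely a cost of exactness.

## VI. Conclusions

We have determined the worst-case size of the shared variable in Shannon's ordering, for every size of the target and for almost every individual target. The same cost can be incurred by doubly stochastic pairs, and for square targets it can be incurred at every use in a block of any length. For rectangular targets with $m\ge3$, our bounds per use differ by one value, and we have not closed this gap. The block lower bounds concern exact simulation of $N$ uses by $N$ uses. How quickly the cost falls when extra uses are allowed remains open.

## Appendix A: Proof of Theorem 1

Let $r=r(K_2)$, and let $A$ be the $r\times m$ matrix whose rows are the vertices of the convex hull of the rows of $K_2$. Each of $A$ and $K_2$ is a stochastic matrix times the other. Hence they are included in the same channels, and
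$$\beta(K_1,K_2)=\beta(K_1,A). \tag{4}$$

The $r\times m$ matrices $RK_1T$ form a continuous image of a compact convex set. They thus form a compact connected subset of an affine space of dimension $r(m-1)$. Fenchel's theorem [15] states that every point in the convex hull of a compact connected subset of $\mathbb R^d$ is a convex combination of at most $d$ points of the subset. This proves the bound. ∎

## Appendix B: Proof of Theorem 2

We begin with two lemmas that are also used later.

**Lemma 1.** Let $K_2$ be the uniform average of $d$ linearly independent code matrices $A_1,\dots,A_d$. Suppose that the matrix of every usable code is one of these, and that no two usable codes have the same encoder or the same decoder. Then $\beta(K_1,K_2)=d$, and the entropy of $\mathbf g$ in (1) is always at least $\log d$.

*Proof:* A term $RK_1T$ is the mixture of the matrices $K_1[f,t]$ with weights $\prod_uR(u,f(u))\prod_yT(y,t(y))$. The codes of positive weight form the Cartesian product of a set of encoders and a set of decoders. If the term has positive weight in (1), all these codes are usable, so by hypothesis there is only one of them. Every such term therefore equals some $A_\gamma$. By linear independence, the terms equal to $A_\gamma$ have total weight $1/d$ for each $\gamma$. Both conclusions follow. ∎

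**Lemma 2.** Let $A$ be a generic DMC, no row of which lies in the convex hull of the other rows. There is a positive matrix $L$ such that $\langle L,A\rangle>\langle L,A[f,t]\rangle$ for every code $(f,t)\ne(\mathrm{id},\mathrm{id})$.

*Proof:* Suppose that $A=\sum_cw_cA[f_c,t_c]$ is a convex combination with all $w_c>0$. Let $(i,j)$ be the ordered pair of rows of $A$ with the largest relative entropy, and put $\Delta(B)=D(B(i,:)\|B(j,:))$. Joint convexity and data processing give
$$\Delta(A)\le\sum_cw_c\,\Delta(A[f_c,t_c])\le\sum_cw_c\,\Delta(A[f_c,\mathrm{id}])\le\Delta(A).$$

Equality in the last step forces $f_c(i)=i$ and $f_c(j)=j$. The ratios $A(i,y)/A(j,y)$ are distinct, so merging outputs strictly decreases $\Delta$. Equality in the middle step thus makes each $t_c$ a permutation. By the equality case of the log-sum inequality, the first step requires the ratio in column $y$ to equal $A(i,y)/A(j,y)$ in every term. Hence $t_c=\mathrm{id}$. The hypothesis on the rows now gives $f_c=\mathrm{id}$.

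Thus $A$ lies outside the convex hull of the matrices of all other codes, and a strictly separating $L$ exists. Adding a constant to all entries of $L$ shifts all payoffs equally, so $L$ can be taken positive. ∎

By (4), it suffices to prove the theorem for the generic $r\times m$ matrix $A$ of extreme rows of $K_2$, where $r\ge2$. We build $K_1$ from $d=r(m-1)$ perturbed copies of $A$, together with rare outputs that reward an encoder for keeping to one copy.

*Choice of the rare outputs.* Take $L$ from Lemma 2. The inequalities there are strict, so we may assume that the entries in each row of $L$ are distinct and that no three columns lie on a line.

For a positive vector $p\in\mathbb R^r$, call $y$ *best* for $p$ if it maximizes $\langle L(:,y),p\rangle$. For $p=A(:,y)$, only $y$ is best, since otherwise another decoder would match the identity code. The vectors with three best indices lie in finitely many subspaces of codimension two, and removing these leaves the open orthant connected. The sets on which a given index is the only best one are open, disjoint and nonempty, so they cannot cover what remains. Hence some positive $p$ has exactly two best indices $y_0,y_1$.

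Put $w=L(:,y_1)-L(:,y_0)$, which has no zero entry, and set
$$c_i=p_i+\delta/w_i,\qquad b_i=p_i-r\delta/w_i.$$
For $G\subseteq[r]$, let $p^G$ agree with $c$ on $G$ and with $b$ elsewhere. Then
$$\langle w,p^G\rangle=\delta\big(|G|-r(r-|G|)\big).$$
Fix $\delta>0$ small. Then all $p^G$ are positive, the only best index for $p^{[r]}$ is $y_1$, and the only best index for every other $p^G$ is $y_0$.

*Construction of $K_1$.* The matrices with zero row sums that are orthogonal to $L$ form a space of dimension $d-1$. Choose affinely independent $Z_1,\dots,Z_d$ in it with sum zero, and put $A_\alpha=A+\zeta Z_\alpha$. The inputs of $K_1$ are the pairs $(\alpha,i)\in[d]\times[r]$, and its outputs are $1,\dots,m,z_1,\dots,z_d$. Define
$$K_1((\alpha,i),z_\gamma)=\begin{cases}\eta c_i,&\gamma=\alpha,\\ \eta b_i,&\gamma\ne\alpha,\end{cases}$$
$$K_1((\alpha,i),y)=A_\alpha(i,y)-\eta c_i\mathbf 1\{y=y_1\}-\eta(d-1)b_i\mathbf 1\{y=y_0\}.$$
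This is a positive DMC for small $\eta,\zeta>0$.

Let $C_\alpha$ be the code that encodes $i$ as $(\alpha,i)$, fixes the outputs $1,\dots,m$, decodes $z_\alpha$ as $y_1$, and decodes every other $z_\gamma$ as $y_0$. Its matrix is $A_\alpha$.

*The optimal codes.* When $\eta=\zeta=0$, Lemma 2 shows that every $L$-optimal code has $f(i)=(\alpha_i,i)$ for some indices $\alpha_i$, and $t(y)=y$ on $[m]$. There are finitely many codes, so this remains true for $\zeta=0$ and a small $\eta>0$, which we now fix.

For such a code put $G_\gamma=\{i:\alpha_i=\gamma\}$. Since $\sum_\gamma p^{G_\gamma}=c+(d-1)b$, its payoff is a constant plus
$$\eta\sum_{\gamma=1}^d\big\langle L(:,t(z_\gamma))-L(:,y_0),\ p^{G_\gamma}\big\rangle.$$
A summand with $G_\gamma\ne[r]$ is at most $0$, with equality only for $t(z_\gamma)=y_0$. A summand with $G_\gamma=[r]$ is at most $r\delta$, with equality only for $t(z_\gamma)=y_1$. The $L$-optimal codes are therefore exactly $C_1,\dots,C_d$.

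For small $\zeta>0$ no other code becomes optimal, and each $C_\alpha$ still has payoff $\langle L,A\rangle$. These codes have distinct encoders and distinct decoders. Their matrices are linearly independent and average to $A$. Lemma 1 gives $\beta(K_1,A)=d$. ∎

## Appendix C: Proof of Theorem 3

Index inputs and outputs by the nonzero vectors of $\mathbb F_2^k$. Let $H(x,z)=(-1)^{x\cdot z}$, with rows $H_x$. Every row and column of $H$ sums to $-1$, and $HH^T=(n+1)I-J$. In particular, $H$ is invertible.

Fix distinct indices $p,q$ and a parameter $\tau\in[0,1]$. Let $M$ have rows $M_x=H_x$ for $x\notin\{p,q\}$, and
$$M_q=(1+\tau)H_p+(1-\tau)H_q+\tfrac1n\mathbf 1,\qquad M_p=H_p+H_q-M_q.$$
The rows and columns of $M$ also sum to $-1$. Hence
$$K_1=J/n+\delta(M+J/n)$$
is positive and doubly stochastic for small $\delta>0$.

*The optimal codes.* For a code $(f,t)$ put $\chi_i(z)=(-1)^{i\cdot t(z)}$. Since $\sum_i\chi_i(z)=-1$ for every $z$,
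$$\langle H,K_1[f,t]\rangle=-(1+\delta)+\delta\sum_i\langle\chi_i,M_{f(i)}\rangle.$$
Call $n-\langle\chi_i,M_{f(i)}\rangle$ the *loss* of input $i$. The $H$-optimal codes are those of least total loss.

First let $\tau=0$, and put $\ell=(n+1)/(2n)$. Then $M_p=-\frac1n\mathbf 1$. The row $M_q$ has $(n+1)/2$ entries $1/n$, $(n-3)/4$ entries $2+1/n$, and $(n+1)/4$ entries $-2+1/n$. Thus $\|M_q\|_1=n-\ell$, and all losses are nonnegative. If $\chi_i$ is not a row of $H$, the loss of $i$ is at least $\ell$, and equality requires $\chi_i=\operatorname{sign}M_q$. There are three cases.

1. The decoder $t$ is the restriction of an invertible linear map. Then $\chi_i=H_{t^Ti}$. If $t^Ti\notin\{p,q\}$, the unique best choice is $f(i)=t^Ti$, with loss $0$. Otherwise it is $f(i)=q$, with loss $2\ell$. The least total loss is $4\ell$.

2. Some $\chi_i$ is identically $1$. This input alone has loss $n+1>4\ell$.

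3. Neither holds. Then $t$ is not the restriction of a linear map, and the $\chi_i$ are distinct because $\chi_i\chi_j=\chi_{i+j}$. The vectors $i\in\mathbb F_2^k$ for which $z\mapsto i\cdot t(z)$ agrees with a linear form make up a proper subspace. So at least $2^{k-1}\ge4$ inputs have $\chi_i$ different from every row of $H$. Each loses at least $\ell$, and at most one loses exactly $\ell$. The total exceeds $4\ell$.

The $H$-optimal codes are thus the invertible linear decoders with the encoders of case 1. These codes have equal payoffs for every $\tau$, so they remain the only optimal codes for a small $\tau>0$, which we fix. Their encoders are distinct, since $f$ determines $(t^T)^{-1}$ on the nonzero vectors other than $p,q$, and these span $\mathbb F_2^k$.

*Their matrices.* Put $a=(t^T)^{-1}p$ and $b=(t^T)^{-1}q$. The matrix of the code is $J/n+\delta(M^{ab}+J/n)$, where $M^{ab}$ is $H$ with both rows $a$ and $b$ replaced by
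$$(1+\tau)H_a+(1-\tau)H_b+\tfrac1n\mathbf 1.$$
All $n(n-1)$ ordered pairs $a\ne b$ occur.

To prove affine independence, suppose that $\sum\lambda_{ab}=0$ and $\sum\lambda_{ab}(M^{ab}-H)=0$. Put $e_i=\frac1n\sum_{j\ne i}(\lambda_{ij}+\lambda_{ji})$, so that $\sum_ie_i=0$. Expand row $i$ in the basis $(H_x)$, using $\mathbf 1=-\sum_xH_x$. The coefficient of $H_j$, for $j\ne i$, gives
$$(1-\tau)\lambda_{ij}+(1+\tau)\lambda_{ji}=e_i. \tag{5}$$
Adding the same equation with $i,j$ exchanged gives $2(\lambda_{ij}+\lambda_{ji})=e_i+e_j$. Summing over $j\ne i$ gives $2ne_i=(n-2)e_i$, so $e_i=0$. The two equations (5) for a pair $\{i,j\}$ have determinant $-4\tau\ne0$. Hence $\lambda=0$.

The uniform average of the $n(n-1)$ matrices is
$$K_2=J/n+\delta\Big(1-\frac2{n(n-1)}\Big)(H+J/n),$$
which is positive and doubly stochastic. Lemma 1 gives $\beta(K_1,K_2)=n(n-1)$. ∎

## Appendix D: Proof of Theorem 4

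Both parts use one construction. Put $s=\min\{n,m\}$, $\rho=3/7$, and $\kappa(v)=\min\{v,s\}$ for $v\in[m]$. We apply $\kappa$ to tuples entrywise.

Call a positive $n\times m$ DMC $A$ *peaked* if, for all $v$ and all $i\ne\kappa(v)$, the ratio $A(i,v)/A(\kappa(v),v)$ is less than $1$, and lies in $(\rho^2,\rho)$ when $i\le s$. This is an open condition. Put $\sigma(A)=\sum_vA(\kappa(v),v)$. For peaked $A$ this is the sum of the column maxima, which also governs the communication cost of exact simulation in [12].

Let $A_1,\dots,A_d$ be peaked, with a common value $\sigma(A_\alpha)=\sigma$. Define probability vectors $q_\alpha(v)=A_\alpha(\kappa(v),v)/\sigma$. Let $K_1$ have inputs $(\alpha,i)\in[d]\times[n]$, outputs $y\in[m]^d$, and entries
$$K_1((\alpha,i),y)=A_\alpha(i,y_\alpha)\prod_{\gamma\ne\alpha}q_\gamma(y_\gamma). \tag{6}$$
For $d=1$ this is just $A_1$. We write outputs of $K_1^{\otimes N}$ as $\mathbf y=(y^1,\dots,y^N)$.

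**Lemma 3.** Let $K_1$ be given by (6), and let $K_2$ be an $n\times m$ DMC with $\sigma(K_2)=\sigma$. Let $(f,t)$ be usable for $K_1^{\otimes N}$ and $K_2^{\otimes N}$. After the $N$ uses of $K_1$ are reordered, there are indices $\alpha_j\in[d]$ and permutations $\pi_j$ of $[s]$ such that
$$f(u)_j=(\alpha_j,\pi_j(u_j)),\qquad \pi_j\big(\kappa(t(\mathbf y)_j)\big)=\kappa(y^j_{\alpha_j}) \tag{7}$$
for all $u\in[s]^N$, all $\mathbf y$ and all $j$.

*Proof:* Put $\mu(y)=\sigma\prod_\gamma q_\gamma(y_\gamma)$ and $\mu(\mathbf y)=\prod_j\mu(y^j)$. Then $\sum_y\mu(y)=\sigma$, and
$$K_1((\alpha,i),y)=\mu(y)\,\frac{A_\alpha(i,y_\alpha)}{A_\alpha(\kappa(y_\alpha),y_\alpha)}. \tag{8}$$
Say that the letter $(\alpha,i)$ *matches* $y$ if $\kappa(y_\alpha)=i$. By (8), $K_1^{\otimes N}(x,\mathbf y)\le\mu(\mathbf y)$, with equality exactly when the word $x$ matches $\mathbf y$ in every position. In this proof, *codewords* are the words $f(u)$ with $u\in[s]^N$.

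*Step 1: each output is matched by exactly one codeword.* Consider the payoff
$$\Phi_0(B)=\sum_{v\in[m]^N}B(\kappa(v),v).$$
For every code,
$$\Phi_0(K_1^{\otimes N}[f,t])=\sum_{\mathbf y}K_1^{\otimes N}\big(f(\kappa(t(\mathbf y))),\mathbf y\big)\le\sigma^N=\Phi_0(K_2^{\otimes N}).$$
A usable code attains equality, so $f(\kappa(t(\mathbf y)))$ matches $\mathbf y$ for every $\mathbf y$.

Matching depends only on the pattern $\kappa(\mathbf y)\in([s]^d)^N$, and every pattern occurs. A word matches a fraction $s^{-N}$ of the patterns if all its letters have $i\le s$, and none otherwise. The $s^N$ codewords cover all patterns. Hence all their letters have $i\le s$, and each pattern is matched by $f(u)$ for exactly one $u\in[s]^N$.

*Step 2: the codewords with one mismatch.* Fix $\mathbf y$ and a position $j$. Consider the codewords that match $\mathbf y$ in all positions other than $j$. By Step 1, the pattern sets matched by their $j$-th letters partition $[s]^d$. Letters with different first components have a common match. The $j$-th letters are therefore $(\alpha,1),\dots,(\alpha,s)$, once each, for a single $\alpha$ that does not depend on $y^j$.

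It follows that exactly $N(s-1)$ codewords have one mismatch with $\mathbf y$. Moreover,
$$\sum_{y^j}\Big(\sum_{i\le s}K_1((\alpha,i),y^j)-\mu(y^j)\Big)=s-\sigma.$$
So the likelihoods of the codewords with one mismatch, summed over all $\mathbf y$, total $N\sigma^{N-1}(s-\sigma)$. By (8), each of these likelihoods exceeds $\rho^2\mu(\mathbf y)$, while a codeword with two or more mismatches has likelihood below $\rho^2\mu(\mathbf y)$.

*Step 3: adjacency is preserved.* For $u,u'\in[s]^N$, write $u\sim u'$ if their Hamming distance is one. Consider the payoff
$$\Phi_1(B)=\sum_{v\in[m]^N}\ \sum_{u'\sim\kappa(v)}B(u',v).$$
Direct summation gives $\Phi_1(K_2^{\otimes N})=N\sigma^{N-1}(s-\sigma)$. For a usable code,
$$\Phi_1(K_1^{\otimes N}[f,t])=\sum_{\mathbf y}\ \sum_{u'\sim\kappa(t(\mathbf y))}K_1^{\otimes N}(f(u'),\mathbf y).$$
The inner sum runs over $N(s-1)$ codewords, none of which is the matching one. By Step 2, the payoff is at most $N\sigma^{N-1}(s-\sigma)$, with equality only if these are always the codewords with one mismatch.

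Every mixture equal to $K_2^{\otimes N}$ consists of usable codes, so every usable code attains equality. Thus, whenever $u\sim u'$ and $f(u)$ matches $\mathbf y$, the word $f(u')$ has exactly one mismatch with $\mathbf y$.

In each position where $f(u)$ and $f(u')$ differ, we can choose $y^j$ to match the first letter and not the second. The two words therefore differ in exactly one position. They have no common match, so their letters in that position have the same first component.

The Hamming graph on $[s]^N$ is connected, so the first components of $f(u)$ do not depend on $u$. The second components define an injective, adjacency-preserving map of this finite graph to itself, which must be an automorphism. Every automorphism of a Hamming graph is a permutation of the positions followed by a permutation of the symbols in each position [17, Sec. 9.2]. This gives the first identity in (7), and Step 1 gives the second. ∎

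Reordering the uses at both ends does not change the matrix of a code.

**Proof of (a).** The channel $K_1$ in (3) is peaked, since its ratios belong to $\{1/5,1/4,2/5\}$. Applying one permutation to its inputs and outputs produces the matrices
$$A^{ab}=\frac{4I+J+E_{ab}-E_{aa}}{n+4},\qquad a\ne b.$$
Their off-diagonal entries show that they are affinely independent, and their average is $K_2$. Hence $K_2\subseteq K_1$ and $\sigma(K_2)=\sigma(K_1)$.

Apply Lemma 3 with $d=1$. Every usable code has $f$ bijective and $t=f^{-1}$, and its matrix is $A^{a_1b_1}\otimes\cdots\otimes A^{a_Nb_N}$. These $(n(n-1))^N$ products are linearly independent code matrices with average $K_2^{\otimes N}$. Lemma 1 completes the proof.

**Proof of (b).** We first choose the target. Start with the $s\times s$ channel $(2I+J)/(s+2)$, whose ratios all equal $1/3$.

- If $n<m$, split its last column into $m-n+1$ equal columns. The rows remain linearly independent.
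- If $n>m$, its rows lie on a sphere centered at the uniform vector, within the hyperplane of vectors with sum $1$. Row $v$ is the unique maximizer of coordinate $v$ on this sphere. Since $m\ge3$, we can append $n-m$ further distinct positive points of the sphere as rows.

In both cases the matrix is peaked, and no row lies in the convex hull of the others. When $n>m$, its vector $q$ is uniform, and so is a convex combination of the first $m$ rows with positive weights. All these properties are open. Let $K_2=A$ be a nearby generic DMC, take the positive matrix $L$ from Lemma 2, and put $\lambda=\langle L,A\rangle$.

The matrices $B$ with unit row sums, $\sigma(B)=\sigma(A)$ and $\langle L,B\rangle=\lambda$ form an affine space of dimension at least $n(m-1)-2$. Put $d=n(m-1)-1$, and choose affinely independent $A_1,\dots,A_d$ in this space with average $A$. Take them so close to $A$ that the above properties, and the conclusion of Lemma 2 for the same $L$, hold for each of them.

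Define $K_1$ by (6). The code $i\mapsto(\alpha,i)$, $y\mapsto y_\alpha$ has matrix $A_\alpha$, so $K_2\subseteq K_1$. Let $(f,t)$ be usable for $N$ uses, reordered so that (7) holds, and let $V$ be its payoff for $L^{\otimes N}$. We claim that $V\le\lambda^N$, with equality only if
$$f(u)_j=(\alpha_j,u_j),\qquad t(\mathbf y)_j=y^j_{\alpha_j}\qquad\text{for all }u\in[n]^N,\ \mathbf y,\ j. \tag{9}$$

Suppose first that $n<m$. Then (7) determines the whole encoder, and
$$V=\sum_{\mathbf y}\prod_j\sum_iL(i,t(\mathbf y)_j)\,K_1((\alpha_j,\pi_j(i)),y^j)\le\prod_j\sum_{w\in[m]}\max_v\sum_iL(i,v)A_{\alpha_j}(\pi_j(i),w).$$
The $j$-th factor on the right is the best payoff of a code for $A_{\alpha_j}$ with encoder $\pi_j$. It is at most $\lambda$, with equality only if $\pi_j=\mathrm{id}$, and in that case the only maximizer is $v=w$. All factors are positive, so equality forces (9).

Suppose next that $n>m$. Then $\kappa=\mathrm{id}$, and (7) determines the whole decoder: $t(\mathbf y)_j=\pi_j^{-1}(y^j_{\alpha_j})$. The law of $y^j_{\alpha_j}$ is $A_{\alpha_j}(i,:)$ if the transmitted letter is $(\alpha_j,i)$. For every other letter it is $q_{\alpha_j}$, a convex combination of $m$ rows of $A_{\alpha_j}$ with positive weights. Maximizing over $f(u)$ for each $u$ gives
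$$V\le\prod_j\sum_{u_j\in[n]}\max_i\sum_vL(u_j,v)A_{\alpha_j}(i,\pi_j(v)).$$
The $j$-th factor is the best payoff of a code for $A_{\alpha_j}$ with decoder $\pi_j^{-1}$. It is at most $\lambda$, with equality only if $\pi_j=\mathrm{id}$. In that case the only maximizer is $i=u_j$, and $q_{\alpha_j}$ does strictly worse. Again equality forces (9), which proves the claim.

Since $\langle L^{\otimes N},K_2^{\otimes N}\rangle=\lambda^N$, every usable code satisfies (9) up to reordering. Either its encoder or its decoder determines the reordering and the indices $\alpha_j$, and hence the whole code. Its matrix is $A_{\alpha_1}\otimes\cdots\otimes A_{\alpha_N}$. These $d^N$ products are linearly independent and average to $K_2^{\otimes N}$, so Lemma 1 applies. ∎

## Appendix E: Proof of Theorem 5

**Proof of (a).** Start from (1). For $\theta\in[0,1]^m$ put
$$h_\alpha(\theta)=\max_x\langle(K_1T_\alpha)(x,:),\theta\rangle,\qquad h=\sum_\alpha g_\alpha h_\alpha.$$
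Then $\langle K_2(i,:),\theta\rangle\le h(\theta)$ for every $i$. Draw $b=\lceil m/\epsilon^2\rceil$ independent indices from $\mathbf g$, and let $\hat h$ be the average of the corresponding functions $h_\alpha$.

We use a standard chaining argument [18]. Let $\theta^{(k)}$ be $\theta$ with each coordinate truncated after $k$ binary digits, where $1=0.11\ldots$. It takes $2^{km}$ values and determines $\theta^{(k-1)}$, and $\theta^{(0)}=0$. Each increment $h_\alpha(\theta^{(k)})-h_\alpha(\theta^{(k-1)})$ lies in $[0,2^{-k}]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\max_\theta\big(h(\theta)-\hat h(\theta)\big)\le\sum_{k\ge1}2^{-k}\sqrt{\frac{km\ln2}{2b}}\le\sqrt{\frac{m\ln2}{b}}\le\epsilon.$$

Fix a sample for which the maximum is at most $\epsilon$, and give each sampled decoder weight $1/b$. As the encoders vary, the rows that can be produced form a compact convex set $P$ with support function $\hat h$. By the minimax theorem,
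$$\min_{p\in P}\max_\theta\langle K_2(i,:)-p,\theta\rangle=\max_\theta\big(\langle K_2(i,:),\theta\rangle-\hat h(\theta)\big)\le\epsilon.$$
The left side is the total variation distance from $K_2(i,:)$ to $P$. The rows of the encoders can be chosen separately for each $i$, which proves (a).

**Proof of (b).** We reduce the problem to approximating the cuts of a complete bipartite graph by a sparse graph. Lower bounds of order $m/\epsilon^2$ are known for cut sparsifiers [19]; we prove the one-sided version needed here.

Let $m=2k$, and split the outputs into sets $U,W$ of size $k$. The inputs of $K_2$ are the vectors $\theta\in\{-1,0,1\}^m$. The channel draws a uniform pair $(y,y')\in U\times W$ and outputs $y$ if $\theta_y\ge\theta_{y'}$, and $y'$ otherwise. Sharing the pair shows that $K_2\subseteq I_2$.

Consider an $\epsilon$-approximation with $\beta$ terms, and let $a_\alpha,b_\alpha$ be the two rows of $T_\alpha$. Take the inner product of row $\theta$ with $\theta$, and of row $-\theta$ with $-\theta$, and add. This gives
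$$\sum_\alpha g_\alpha|\langle\theta,a_\alpha-b_\alpha\rangle|\ge\frac1{k^2}\sum_{(y,y')\in U\times W}|\theta_y-\theta_{y'}|-4\epsilon. \tag{10}$$

*The decoders are nearly deterministic.* Let $\nu(x)=\mathbb E|\langle\theta,x\rangle|$ for uniform $\theta$, and let $e_i$ be the unit vectors. Direct calculation gives
$$\nu(e_i-e_y)\le\tfrac89,\qquad \nu\big(\tfrac12(e_i+e_j)-e_y\big)\le\tfrac{22}{27}\quad(i\ne j).$$
A probability vector $a$ equals $\sum_{i,j}a(i)a(j)\frac12(e_i+e_j)$, where the terms with $i\ne j$ have total weight at least $1-\max a$. Put $\delta_\alpha=\max\{1-\max a_\alpha,\,1-\max b_\alpha\}$. Convexity of $\nu$ gives
$$\nu(a_\alpha-b_\alpha)\le\tfrac89-\tfrac2{27}\delta_\alpha.$$
The right side of (10) has mean $\frac89-4\epsilon$, so $\sum_\alpha g_\alpha\delta_\alpha\le54\epsilon$.

Replace $a_\alpha,b_\alpha$ by the unit vectors at their largest coordinates $y_\alpha,y'_\alpha$. The left side of (10) changes by at most $216\epsilon$. For $\theta\in\{\pm1\}^m$ we obtain
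$$\sum_\alpha g_\alpha\theta_{y_\alpha}\theta_{y'_\alpha}-\frac1{k^2}\sum_{(y,y')\in U\times W}\theta_y\theta_{y'}\le220\epsilon. \tag{11}$$
Taking $\theta=1$ on $U$ and $\theta=-1$ on $W$ shows that the terms with $y_\alpha,y'_\alpha$ on the same side have total weight at most $110\epsilon$.

For $(y,y')\in U\times W$, let $G(y,y')$ be the total weight of the terms with $\{y_\alpha,y'_\alpha\}=\{y,y'\}$, and put $B=G-J/k^2$. Discarding the same-side terms in (11) and maximizing over the signs on $U$ gives
$$\sum_{y\in U}|\langle B(y,:),\xi\rangle|\le330\epsilon\qquad\text{for all }\xi\in\{\pm1\}^W. \tag{12}$$

*The matrix $G$ cannot be sparse.* Let $\epsilon\le\epsilon_0=1/2640$, and suppose that $\beta\le k^2/8$. By (12) with $\xi=\mathbf 1$, at most $k/4$ rows of $G$ have sum less than $1/(2k)$. At most $k/2$ rows have more than $\Lambda=2\beta/k$ nonzero entries, and $\Lambda\le k/4$.

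At least $k/4$ rows remain. In each of them, the entries of $B$ on the support of $G$ sum to at least $1/(2k)-\Lambda/k^2\ge1/(4k)$. Hence $\|B(y,:)\|_2\ge1/(4k\sqrt\Lambda)$. Khintchine's inequality [20] states that $\mathbb E|\langle x,\xi\rangle|\ge\|x\|_2/\sqrt2$ for uniform signs $\xi$. Averaging (12) therefore gives
$$330\epsilon\ge\frac1{16\sqrt{2\Lambda}}=\frac1{32}\sqrt{\frac k\beta}.$$
In all cases, $\beta\ge\min\{k^2/8,\ k/(10560\,\epsilon)^2\}$. ∎
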